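\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathcal{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\ii}{\mathrm{i}}

\title{Near-Optimal Dynamic Regret against Time-Varying Linear Controllers\\ with No Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study LQR control under adversarial disturbances when the benchmark is a \emph{time-varying} linear controller with $k$ internal states. Its poles may lie on the unit circle, travel along it and collide, so it need not have short memory or any time-invariant approximation of low order. For every $\epsilon>0$ we give a deterministic controller whose running time is a fixed polynomial in the horizon $n$, whatever the benchmark. Its regret is $n^{\epsilon}\,\mathrm{poly}(k,p,\log n)$ against every controller whose matrices are polynomials of degree $p$ in time and whose impulse response is polynomially bounded. Against arbitrary schedules with bounded state, memory $\tau\le n$ and $p$-th order total variation $C$, it attains up to the same factor the rate $\min\{(n\tau^2C^2)^{1/(2p+3)},(n^3C^2)^{1/(2p+5)}\}$, which we show is minimax. The case $p=0$, $\tau=O(1)$ is the $n^{1/3}C^{2/3}$ rate of \citet{bw22lqr}. The main tool is a decomposition of the prediction error by bounded causal filters that follow the moving poles, which lets the learner search for one pole trajectory at a time.
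\end{abstract}

\section{Introduction}

A learner steers a known linear system for $n\ge2$ rounds. Starting from $x_1=0$, the state $x_t\in\mathbb R^{d_x}$ responds to the control $u_t\in\mathbb R^{d_u}$ through
\[
x_{t+1}=Ax_t+Bu_t+w_t ,
\]
where an adversary, possibly adaptive, chooses $w_t$ with $\|w_t\|\le1$. Each round costs $\ell(x,u)=x^\top R_xx+u^\top R_uu$. We assume that $(A,B)$ is stabilizable and that $R_x,R_u\succ0$. The regret against a policy $\pi$ is
\[
R(\pi)=\sum_{t=1}^n\ell(x_t^{\rm alg},u_t^{\rm alg})-\ell(x^\pi_t,u^\pi_t),
\]
where $(x^\pi_t,u_t^\pi)$ is the trajectory of $\pi$ under the same disturbances.

\citet{bw22lqr} found the optimal regret against sequences of disturbance action policies (DAPs), which apply a time-varying linear map to the last few disturbances. DAPs serve as a convex proxy for linear controllers, and the proxy is accurate when the controller forgets quickly. Many of the controllers one wants in a changing environment do not forget quickly. To cancel a weak vibration buried in noise, a controller must contain an almost undamped oscillator at the right frequency. If the vibration comes from rotors that are speeding up, several such oscillators must be retuned continuously. We therefore compete with time-varying linear controllers directly.

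\begin{definition}\label{def:ltv}
A \emph{time-varying controller of order $k$} consists of an initial state $\xi_1\in\mathbb R^k$ and real matrices $\Theta_t=(F_t,G_t,H_t)$. It plays
\[
u_t=-K_\infty x_t-q_t,\qquad q_t=H_t\xi_t,\qquad \xi_t=F_t\xi_{t-1}+G_tw_{t-1}\quad(t\ge2),
\]
where $K_\infty$ is the Riccati gain of Section~\ref{sec:prelim}. We write $\Phi(t,s)=F_tF_{t-1}\cdots F_{s+1}$, with $\Phi(t,t)=I$.
\end{definition}

A DAP sequence is the special case in which $F_t$ is a fixed shift register and only $H_t$ varies. Gain-scheduled feedback $u_t=-K_tx_t$ is also included, as is time-varying dynamic feedback: take $\xi_t$ to be the closed-loop state. Once $F_t$ is unknown, the class is not convex. Exponential weights over a cover of the parameters takes time exponential in their number, and truncating to a DAP may require memory $n$.

Our contributions are as follows.
\begin{itemize}
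\item We give a polynomial-time online predictor that competes with every linear system whose matrices are polynomials in time (Theorem~\ref{thm:main}). The only assumption is a bound $\Gamma$ on its impulse and free responses, and the regret depends on $\Gamma$ through $\log\Gamma$.
\item We obtain an LQR controller with regret $n^\epsilon(k+p+\log n\Gamma)^{O(1/\epsilon)}$ against all such controllers of order $k$ and degree $p$ (Theorem~\ref{thm:lqr}). Its running time does not depend on $k$, $p$ or $\Gamma$.
\item We determine the minimax dynamic regret against general schedules, up to a factor of this form, for every order of total variation and every memory length (Theorems~\ref{thm:dyn} and~\ref{thm:lb}). One controller attains all of these rates. With no stability margin, the rate for ordinary total variation $C$ becomes $n^{3/5}C^{2/5}$, and the next two orders give $n^{3/7}C^{2/7}$ and $n^{1/3}C^{2/9}$.
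\end{itemize}

\textbf{Notes on novelty and impact.} Dynamic regret bounds are usually proved by freezing the comparator on short intervals. Freezing is inadequate here, even given an ideal learner for time-invariant systems of every order. A single oscillator whose frequency grows linearly has a handful of parameters, yet any piecewise time-invariant approximation of it has total order $\Omega(\sqrt n)$ (Remark~\ref{rmk:chirp}). Our regret against it is $n^\epsilon$ up to logarithms, and the same holds for many coupled oscillators driven by adversarial inputs. To our knowledge no efficient algorithm with such a guarantee was known.

The new ingredient is structural. The difference between the learner's predictions and the output of such a system splits into a small number of pieces. No piece is much larger than the difference itself, and each lies in one of polynomially many low-dimensional spaces known to the learner.

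The result concerns polynomial-time learnability, and its exponents are far too large for practice. On DAP sequences the guarantee of \citet{bw22lqr} is sharper, since it loses only logarithmic factors. Their learner is also proper, while ours is improper with bounded controls.

Section~\ref{sec:prelim} reduces control to prediction and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:pred} presents the predictor, Section~\ref{sec:lqr} applies it to LQR, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:df} recalls defensive forecasting and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Vectors carry the Euclidean norm and matrices the operator norm. Intervals of time are sets of consecutive integers in $[n]=\{1,\dots,n\}$. For a sequence $y$, let $\|y\|_J^2=\sum_{t\in J}|y_t|^2$ and $(\Delta y)_t=y_{t+1}-y_t$. The notation $O^*(\cdot)$ hides constants that depend on $(A,B,R_x,R_u)$ and on $\epsilon$.

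Let $P_\infty$ be the stabilizing solution of the Riccati equation
$P=A^\top PA+R_x-A^\top PB(R_u+B^\top PB)^{-1}B^\top PA$, and put
\[
\Sigma_\infty=R_u+B^\top P_\infty B,\qquad K_\infty=\Sigma_\infty^{-1}B^\top P_\infty A,\qquad \Acl=A-BK_\infty .
\]
The powers of $\Acl$ decay geometrically. \citet{fs20} showed that LQR control amounts to predicting a discounted sum of future disturbances. We need a form of their reduction that asks nothing of the comparator, and we prove it in Appendix~\ref{app:lqr}.

\begin{proposition}\label{prop:red}
There are constants $R_0,\alpha_0>0$, depending only on $(A,B,R_x,R_u)$, and a delay $h=O^*(\log n)$ with the following properties. The vectors
\[
y_t=R_0^{-1}\Sigma_\infty^{-1/2}B^\top\sum_{i=t}^{\min\{t+h-1,n\}}(\Acl^\top)^{i-t}P_\infty w_i
\]
satisfy $\|y_t\|\le1$. Suppose the learner plays $u_t=-K_\infty x_t-R_0\Sigma_\infty^{-1/2}\hat y_t$ with $\hat y_t\in[-1,1]^{d_u}$, and let $g_t=(\hat y_t-y_t)/2$. For any policy $\pi$, write $u_t^\pi=-K_\infty x_t^\pi-q_t$ and $\delta_t=\hat y_t-R_0^{-1}\Sigma_\infty^{1/2}q_t$. Then
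\[
R(\pi)\le4R_0^2\sum_{t=1}^ng_t^\top\delta_t-\alpha_0\sum_{t=1}^n\|\delta_t\|^2+O^*(1).
\]
\end{proposition}

The target $y_t$ is known at the start of round $t+h$. Our task is thus to keep the residuals $g$ nearly uncorrelated with every possible error sequence $\delta$, relative to the norm of $\delta$.

\section{Related work}\label{sec:rel}

\textbf{Online control.} \citet{agarwal19} introduced regret against DAPs, and \citet{fs20} and \citet{simchowitz20} obtained polylogarithmic static regret for curved costs. Dynamic regret against DAP sequences is due to \citet{zhao23} for convex costs and to \citet{bw22lqr} for LQR. When these bounds are transferred to linear controllers, they degrade polynomially as the stability margin shrinks. \citet{xu26} removes the common decay rate for time-invariant benchmarks. That work obtains regret $O(\sqrt{n\log n})$ over an $\ell_1$ ball of disturbance responses, and logarithmic regret against state feedback through a cover that need not be efficient.

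\textbf{Dynamic regret in online learning.} The rate $n^{1/3}C^{2/3}$ for curved losses goes back to \citet{rs14} and \citet{bw21}. Recent work simplifies the analysis, makes the learner proper and sharpens the dependence on dimension \citep{zzs25,wzz26,li26}. Second-order variation is studied by \citet{bw23}. \citet{hw13} measure variation relative to a given family of dynamical models, and \citet{zcp23} measure it in a given dictionary. In our problem the dynamics are unknown, vary over time and enter non-convexly.

\textbf{Prediction without a stability margin.} Spectral filtering, autoregression and preconditioning handle marginally stable systems under conditions on the spectrum or the noise \citep{hazan18,ghai20,mh26,ranmilo26}. \citet{ostrovskii24}, answering questions of Nemirovski, efficiently denoises any solution of an unknown recurrence with constant coefficients in Gaussian noise. The systems in all of these works are time-invariant. \citet{cch08} detect one signal of smoothly varying frequency in noise by chaining short polynomial-phase templates. Our frames resemble those templates, but we must handle many interacting modes, adversarial inputs and causality.

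\textbf{Borrowed tools.} Our prediction rule is defensive forecasting \citep{vts05} against Gaussian mixture supermartingales \citep{dkl04}, interleaved to handle delay as in \citet{joulani13}. Using one's own past predictions as regressors is familiar from output-error identification. Covering an algebraic curve by a few Taylor pieces is in the spirit of \citet{yomdin87}, and Lemma~\ref{lem:reg} is a discrete version of the elliptic parametrix construction \citep{hormander85}. Theorem~\ref{thm:dyn} uses chaining with a negative quadratic term, as in \citet{rs14}. The lower bound adapts the block construction of \citet{bw22lqr}.

\section{Online prediction against time-varying linear systems}\label{sec:pred}

\subsection{Prediction framework}

In each round $t\in[n]$:
\begin{itemize}
\item a covariate $a_t\in[-1,1]^d$ is shown to the learner;
\item the learner predicts $\hat y_t\in[-1,1]$;
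\item a target $y_t\in[-1,1]$ is chosen, and is disclosed by the start of round $t+h$.
\end{itemize}
As before, $g_t=(\hat y_t-y_t)/2$.

\begin{definition}\label{def:sched}
Let $k\ge1$, $p\ge0$ and $\Gamma\ge1$. A sequence $v$ is \emph{$(k,p,\Gamma)$-scheduled} on $J=[t_-,t_+]$ if $v_t=H_t\xi_t$ on $J$, where $\xi_t\in\mathbb R^k$ and $\xi_t=F_t\xi_{t-1}+G_ta_t$ for $t>t_-$, the entries of $F_t,G_t,H_t$ are real polynomials in $t$ of degree at most $p$, and
\[
\|H_t\Phi(t,t_-)\xi_{t_-}\|\le\Gamma,\qquad\|H_t\Phi(t,s)G_s\|\le\Gamma\qquad\text{for all }t\in J\text{ and }t_-<s\le t .
\]
\end{definition}

The matrices $F_t$ need not commute, be diagonalizable or have separated eigenvalues. No relation between $v$ and the targets is assumed.

\subsection{The Algorithm}

The algorithm has one parameter, an integer $r\ge3$. Let $Z=n^{1/r}$ and $D=\lceil Z^3\rceil$.

\textbf{Frames.} Let $\cU$ be the set of polynomials $P$ of degree at most $r^2$ that have no zero in $[n]$ and whose coefficients are Gaussian integers with moduli summing to at most $n^{6r^2}$. Then $|\cU|=n^{O(r^4)}$. With $P^*(t)=\overline{P(\bar t)}$, define
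\[
\lambda_P(t)=P(t)/P^*(t),\qquad U^P_t=\prod_{s=1}^{t-1}\lambda_P(s),\qquad y^P_t=y_t/U_t^P\quad\text{for any sequence }y .
\]
Thus $U^P$ is an oscillation of modulus one and varying frequency, and $y^P$ is $y$ seen in a frame that rotates with it. Note that $U^{PP'}=U^PU^{P'}$.

\textbf{Tests.} Let $\tilde a_t=(a_t,\hat y_t)$, so that the learner's own prediction is one more covariate. A test consists of a frame $P\in\cU$, an interval $I$ and a memory $0\le m<\min I$. Its \emph{signals} vanish outside $I$ and on $I$ have the form
\begin{equation}\label{eq:test}
\mathrm{Re}\Big[U^P_t\Big(\pi_0(t)+\sum_{j=0}^m\pi_1(t,j)^\top\tilde a^P_{t-j}\Big)\Big],
\end{equation}
where $\pi_0$ and the $d+1$ entries of $\pi_1$ are complex polynomials of degree at most $D$ in each variable. We regard $\pi_0$ and $\pi_1$ as functions on $I$ and $I\times\{0,\dots,m\}$, and let $\theta$ be their real coordinates in a basis that is orthonormal for the counting measure. Then \eqref{eq:test} equals $\theta^\top f_t$. The feature vector $f_t$ has dimension $O(dD^2)$, satisfies $\|f_t\|^2\le3nd$, and is a known affine function of $\hat y_t$ in round $t$. Let $\cT$ be the set of tests.

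\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{13cm}
Sweep: inputs are the horizon $n$, the delay $h$ and the integer $r$. In round $t$:
\begin{enumerate}
\item Receive $a_t$. Let $\cW_t(y,g)$ be the value that
\[
\frac1{|\cT|}\sum_{\text{tests}}\ \mathbb E_{\theta\sim\mathcal N(0,4^DI)}\exp\Big(\sum_{s\le t,\ s\equiv t\ (\mathrm{mod}\ h)}\big[g_s\,\theta^\top f_s-\tfrac12(\theta^\top f_s)^2\big]\Big)
\]
would take if $\hat y_t=y$ and $g_t=g$. Put $\Psi_t(y)=\frac12\big(\cW_t(y,1)-\cW_t(y,-1)\big)$.
\item If $\Psi_t(1)\le0$, predict $1$. Otherwise, if $\Psi_t(-1)\ge0$, predict $-1$.
\item Otherwise use bisection to find $y\in[-1,1]$ with $|\Psi_t(y)|\le1/n$, and predict $y$.
\end{enumerate}
\end{minipage}}
\caption{Sweep: defensive forecasting in rotating frames.}\label{fig:alg}
\end{figure}

Sweep (Fig.~\ref{fig:alg}) keeps the residuals nearly uncorrelated with all signals of all tests. A test contains only one frame, whereas the comparator has $k$ modes. To see why this can be enough, suppose first that $v$ is a sum of resonators with fixed, well-separated poles, and let $\delta=\hat y-v$. Choose bounded causal filters with $E_0+E_1+\dots+E_k=1$, where $E_0$ blocks every pole and $E_i$ passes only frequencies near pole $i$. Then $E_0\delta$ is a short-memory function of $\tilde a$, and $E_i\delta$ involves a single pole. Moreover $\|E_i\delta\|=O(\|\delta\|)$. This bound is the reason for filtering the error $\delta$, and hence for including $\hat y$ among the covariates. The individual modes of $v$ can be large even when $\delta$ is small.

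When the poles move, the filters have to follow them. The trajectories have too many parameters to enumerate, and the eigenvalues of $F_t$ need not locate them to the required accuracy. We find them by zooming in at most $r$ times, recomputing the characteristic polynomial in the current frame at every step. All of this happens in the analysis only.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Sweep is deterministic and uses $n^{O(r^4)}d^{O(1)}$ real arithmetic operations per round. There is a constant $c_r$, depending only on $r$, such that the following holds for every sequence of covariates and targets. Let $J$ be any interval, let $v$ be any scalar sequence that is $(k,p,\Gamma)$-scheduled on $J$, and set
\[
L=\lceil c_r(k+p+d+\log n\Gamma)\rceil,\qquad\Lambda=\sqrt h\,L^{O(r)}n^{9/r}.
\]
Then for $\iota\in\{0,1\}$ and $\delta=\iota\hat y-v$,
\begin{equation}\label{eq:main}
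\Big|\sum_{t\in J}g_t\delta_t\Big|\le\Lambda\big(\|\delta\|_J+n^{-2}\big).
\end{equation}
In particular, $\sum_{t\in J}\big[(\hat y_t-y_t)^2-(v_t-y_t)^2\big]=O(\Lambda^2)$.
\end{theorem}

\begin{proof}[Proof sketch]
Eliminating the state gives a scalar recurrence for $\delta$ with polynomial coefficients, and this remains true in every frame. At level $\nu$ we hold a piece of $\delta$ that, in its own frame, is confined to a frequency band of width about $Z^{-\nu}$. The characteristic roots in that band are algebraic functions of time. About $Z^{1/r}$ Taylor polynomials follow them to accuracy $Z^{-\nu-1}$, and these define the frames of the next level. After $r$ levels we have used only about $Z$ frames.

We cut time into windows on which, in every one of these frames, the roots inside the band hardly move. On a window, causal filters split each piece into narrower pieces around the roots and a remainder that avoids the roots. On the remainder the recurrence can be inverted by a Neumann series, which gives a kernel that is polynomial in time and lag. The inverse is not causal by construction, but it approximates a causal operator, so its noncausal part is negligible. The pieces at the last level are so narrow that they are polynomials in their frames. Hence every piece is close to a signal of some test.
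\end{proof}

\begin{remark}
The state-space form is used only to derive the recurrence. Theorem~\ref{thm:main} therefore also holds for every real sequence with $|v_t|\le\Gamma$ that satisfies a nontrivial relation $\sum_{i=0}^kb_i(t)v_{t+i}=0$ with polynomials $b_i$ of degree at most $p$. This is an online, adversarial version of Nemirovski's problem with variable coefficients.
\end{remark}

\begin{remark}\label{rmk:chirp}
Let $v_t=e^{\ii\pi t^2/n}$. Since $v_{s+t}=v_sv_te^{2\pi\ii st/n}$, a $W\times W$ Hankel block of $v$ has operator norm at most $\sqrt n$ and Frobenius norm $W$. A solution of a constant-coefficient recurrence of order $k\ge1$ has Hankel rank at most $k$. Its squared distance from $v$ on $2W-1$ consecutive times is therefore at least $W-kn/W$, and also at least $W-\sqrt{kn}$. A piecewise approximation with orders $k_1,k_2,\dots$ thus has squared error at least $n/2-\sqrt n\sum_j\sqrt{k_j}$ on $[n]$.
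\end{remark}

\section{Instantiation for the LQR problem}\label{sec:lqr}

Fix $\epsilon\in(0,1)$ and $r=\lceil18/\epsilon\rceil$. The controller \emph{Sweep.control} runs one copy of Sweep for each coordinate of the target in Proposition~\ref{prop:red}. It uses the covariate $a_t=w_{t-1}$, with $w_0=0$, and plays the control given in that proposition. Its cost per round is $O^*(n^{O(1/\epsilon^4)})$.

\begin{theorem}\label{thm:lqr}
For every disturbance sequence and every time-varying controller $\pi$ whose output $q$ is $(k,p,\Gamma)$-scheduled on $[n]$, Sweep.control satisfies
\[
R(\pi)=O^*\Big(n^\epsilon\,(k+p+\log n\Gamma)^{O(1/\epsilon)}\Big).
\]
\end{theorem}

\begin{remark}
Suppose $\Theta_t=\Theta(t/n)$, where $\Theta$ is analytic and of size $n^{O(1)}$ on a fixed complex neighborhood of $[0,1]$, and suppose $\xi_1$ and all $\Phi(t,s)$ have size $n^{O(1)}$. Truncating the Chebyshev series at degree $O(\log n)$ changes $\Theta$ by any desired inverse power of $n$. By variation of constants it changes the total cost by $O(1)$. The regret is thus $O^*(n^\epsilon(k+\log n)^{O(1/\epsilon)})$. This covers the oscillator of Remark~\ref{rmk:chirp}.
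\end{remark}

For general schedules we use the total variation of order $p$,
\[
\TV_p(\Theta_{1:n})=n^p\sum_{t=1}^{n-p-1}\|\Delta^{p+1}\Theta_t\|,\qquad\text{where }\|(F,G,H)\|=\|F\|+\|G\|+\|H\| .
\]
For $\kappa\ge1$ and $\tau\in[1,n]$, call a controller \emph{$(\kappa,\tau)$-bounded} if, on the realized disturbances and for all $s\le t$,
\[
\|\xi_t\|,\ \|G_t\|,\ \|H_t\|,\ \|\Phi(t,s)\|\le\kappa\qquad\text{and}\qquad\sum_{s=1}^t\|\Phi(t,s)\|\le\kappa\tau .
\]
The memory $\tau$ plays the role of an inverse stability margin, and $\tau=n$ asks for no decay at all. Define
\[
N^\circ=\min\Big\{(n\tau^2C^2)^{\frac1{2p+3}},\ (n^3C^2)^{\frac1{2p+5}}\Big\},\qquad\mathsf{Rate}_p(n,\tau,C)=\min\{n,\max\{1,N^\circ\}\}.
\]

\begin{theorem}\label{thm:dyn}
Simultaneously for all $k,p,\kappa,\tau,C$ and all $(\kappa,\tau)$-bounded controllers $\pi$ of order $k$ with $\TV_p(\Theta_{1:n})\le C$, Sweep.control satisfies
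\[
R(\pi)=O^*\Big(\kappa^3\,n^\epsilon\,(k+p+\log n\kappa)^{O(1/\epsilon)}\ \mathsf{Rate}_p(n,\tau,C)\Big).
\]
\end{theorem}

No learner can improve on this rate, whatever its running time.

\begin{theorem}\label{thm:lb}
There is an LQR system with $R_x,R_u\succ0$ and a distribution of disturbances such that, for every learner and all $n\ge4$, $p\ge0$, $\tau\in[1,n]$ and $C\ge0$,
\[
\mathbb E\sup_\pi R(\pi)\ge c_p\,\mathsf{Rate}_p(n,\tau,C).
\]
Here $c_p>0$ depends only on $p$, and $\pi$ ranges over $(1,\tau)$-bounded controllers of order one with $\TV_p(\Theta_{1:n})\le C$.
\end{theorem}

The lower bound uses a single fixed pole that the learner knows. Allowing $k=n^{o(1)}$ unknown moving poles therefore does not change the exponent of the minimax rate, and polynomial time suffices to come arbitrarily close to that exponent.

\section{Conclusion}\label{sec:concl}

Time-varying linear controllers can be used directly as the benchmark in adversarial LQR, with no stability margin and in polynomial time. We do not know whether the factor $n^\epsilon$ can be made polylogarithmic in polynomial time, or whether the exponent of $k$ can be made independent of $\epsilon$. Finding a practical version of the algorithm is also open.

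\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2019)]{agarwal19} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem[Baby and Wang(2021)]{bw21} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem[Baby and Wang(2022)]{bw22lqr} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in LQR control. \emph{NeurIPS}, 2022.
\bibitem[Baby and Wang(2023)]{bw23} D.~Baby and Y.-X.~Wang. Second order path variationals in non-stationary online learning. \emph{AISTATS}, 2023.
\bibitem[Cand\`es et~al.(2008)]{cch08} E.~Cand\`es, P.~Charlton and H.~Helgason. Detecting highly oscillatory signals by chirplet path pursuit. \emph{Appl. Comput. Harmon. Anal.}, 2008.
\bibitem[de~la Pe\~na et~al.(2004)]{dkl04} V.~de~la Pe\~na, M.~Klass and T.~L.~Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 2004.
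\bibitem[Foster and Simchowitz(2020)]{fs20} D.~Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. \emph{ICML}, 2020.
\bibitem[Ghai et~al.(2020)]{ghai20} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang and Y.~Zhang. No-regret prediction in marginally stable systems. \emph{COLT}, 2020.
\bibitem[Hall and Willett(2013)]{hw13} E.~Hall and R.~Willett. Dynamical models and tracking regret in online convex programming. \emph{ICML}, 2013.
\bibitem[Hazan et~al.(2018)]{hazan18} E.~Hazan, H.~Lee, K.~Singh, C.~Zhang and Y.~Zhang. Spectral filtering for general linear dynamical systems. \emph{NeurIPS}, 2018.
\bibitem[H\"ormander(1985)]{hormander85} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem[Joulani et~al.(2013)]{joulani13} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
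\bibitem[Li et~al.(2026)]{li26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem[Marsden and Hazan(2026)]{mh26} A.~Marsden and E.~Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
\bibitem[Ostrovskii(2024)]{ostrovskii24} D.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
\bibitem[Rakhlin and Sridharan(2014)]{rs14} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem[Ran-Milo et~al.(2026)]{ranmilo26} Y.~Ran-Milo, A.~Assos and E.~Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.
\bibitem[Simchowitz(2020)]{simchowitz20} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. \emph{NeurIPS}, 2020.
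\bibitem[Vovk et~al.(2005)]{vts05} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wang et~al.(2026)]{wzz26} Y.-H.~Wang, P.~Zhao and Z.-H.~Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem[Xu(2026)]{xu26} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem[Yomdin(1987)]{yomdin87} Y.~Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 1987.
\bibitem[Zhang et~al.(2025)]{zzs25} Y.-J.~Zhang, P.~Zhao and M.~Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. \emph{ICML}, 2025.
\bibitem[Zhang et~al.(2023)]{zcp23} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349, 2023.
\bibitem[Zhao et~al.(2023)]{zhao23} P.~Zhao, Y.-H.~Yan, Y.-X.~Wang and Z.-H.~Zhou. Non-stationary online learning with memory and non-stochastic control. \emph{JMLR}, 2023.
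\end{thebibliography}

\newpage
\appendix

\section{Brief overview of defensive forecasting}\label{app:df}

The following guarantee is standard in substance. We include a proof because our features depend on the prediction and our feedback is delayed.

\begin{lemma}\label{lem:df}
Sweep has the running time stated in Theorem~\ref{thm:main}. For every test and every $\theta$,
\[
\Big|\sum_tg_t\,\theta^\top f_t\Big|\le\sqrt{h\,\Xi}\,\Big(\sum_t(\theta^\top f_t)^2+h4^{-D}\|\theta\|^2\Big)^{1/2},
\]
where $\Xi=O\big(dD^2(D+\log nd)+r^4\log n\big)$.
\end{lemma}

\begin{proof}
For $|g|\le1$ and real $\alpha$, convexity in $g$ gives
\[
e^{g\alpha-\alpha^2/2}\le(\cosh\alpha+g\sinh\alpha)e^{-\alpha^2/2}\le1+g\,e^{-\alpha^2/2}\sinh\alpha .
\]
Write $\cW_t=\cW_t(\hat y_t,g_t)$, and $\cW_t=1$ for $t\le0$. Then $\cW_t\le\cW_{t-h}+g_t\Psi_t(\hat y_t)$. If $\hat y_t=1$ then $g_t\ge0$, and if $\hat y_t=-1$ then $g_t\le0$. Hence $g_t\Psi_t(\hat y_t)\le1/n$ in every case, and $\cW_t\le2$ for all $t$.

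Fix a test and a residue class modulo $h$. Summing over that class, let $S=\sum g_sf_s$ and $V=4^{-D}I+\sum f_sf_s^\top$. The Gaussian expectation for this test equals $\det(4^DV)^{-1/2}\exp(\frac12S^\top V^{-1}S)$, and it is at most $2|\cT|$. So $S^\top V^{-1}S\le\log\det(4^DV)+2\log(2|\cT|)\le\Xi$, and $|\theta^\top S|\le(\Xi\,\theta^\top V\theta)^{1/2}$. Sum over the $h$ classes and apply Cauchy--Schwarz.

The same closed form evaluates $\Psi_t$ in $n^{O(r^4)}d^{O(1)}$ operations, counting $\exp$ and square roots as operations. The function $e^{-\alpha^2/2}\sinh\alpha$ is $1$-Lipschitz, and the factors from earlier rounds have product at most $e^{n/2}$. Hence $\Psi_t$ has Lipschitz constant $e^{O(n+D)}\sqrt d$, and $O(n+D+\log d)$ bisection steps suffice.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

Sections~\ref{app:rec} to~\ref{app:end} prove Theorem~\ref{thm:main}. Fix $J$, $v$ and $\iota$. If $L^{20}>Z$ or $h>n$, then $\Lambda\ge\sqrt n$ and \eqref{eq:main} follows from Cauchy--Schwarz. We therefore assume
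\[
L^{20}\le Z,\qquad h\le n .
\]
Constants in $O(\cdot)$ are absolute. By the choice of $c_r$, we may take $L$ larger than any fixed function of $r$. A quantity is \emph{negligible} if its modulus is at most $n^{O(r)}\Gamma2^{-L}$. For $c_r$ large, every such quantity below is at most $n^{-5}$. The band widths are $\beta_\nu=2Z^{-\nu}$ for $0\le\nu\le r$.

\subsection{The recurrence in a frame}\label{app:rec}

\begin{lemma}\label{lem:rec}
For each $P\in\cU$ there are polynomials $b_0^P,\dots,b^P_k$, not all zero, and vector polynomials $e_0^P,\dots,e_k^P$, all of degree at most $L^3$, such that whenever $s,s+k\in J$,
\begin{equation}\label{eq:rec}
\sum_{i=0}^kb_i^P(s)\,\delta^P_{s+i}=\sum_{i=0}^ke_i^P(s)^\top\tilde a^P_{s+i},\qquad\max_i\|e^P_i(s)\|_\infty\le L\Gamma\max_i|b_i^P(s)| .
\end{equation}
The identity remains true if $\xi_{t_-}$ and the sequence $\tilde a$ are replaced by arbitrary values and $\delta$ is recomputed from them.
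\end{lemma}

\begin{proof}
The $k+1$ row vectors $H_{s+i}\Phi(s+i,s)$, $0\le i\le k$, have $k$ entries each, which are polynomials in $s$ of degree at most $(k+1)p$. By Cramer's rule they satisfy a nontrivial linear relation with polynomial coefficients $b_i(s)$ of degree at most $k(k+1)p$. Now
\[
\delta_{s+i}=\iota\hat y_{s+i}-H_{s+i}\Phi(s+i,s)\xi_s-\sum_{j=1}^iH_{s+i}\Phi(s+i,s+j)G_{s+j}a_{s+j}.
\]
Multiplying by $b_i(s)$ and summing eliminates $\xi_s$. This gives \eqref{eq:rec} for $P=1$, with degrees at most $(k+1)^2p$.

For general $P$, substitute $\delta=U^P\delta^P$ and $\tilde a=U^P\tilde a^P$, divide by $U^P_s$ and clear denominators. This multiplies $b_i$ and $e_i$ by $\prod_{0\le l<i}P(s+l)\prod_{i\le l<k}P^*(s+l)$. That factor has degree at most $kr^2$, and for real $s$ its modulus does not depend on $i$.
\end{proof}

We call $b^P(t,z)=\sum_ib_i^P(t)z^i$ the \emph{characteristic polynomial} in the frame $P$.

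\subsection{Following the roots}

\begin{lemma}\label{lem:roots}
Let $c(t,z)\not\equiv0$ be a polynomial of degree at most $L^3$ in $t$ and at most $k$ in $z$. There is a set $\cS(c)\subset\mathbb C$ of at most $4L^4$ points with the following property. If $0<\rho\le\dist(t_0,\cS(c))$, then on the disc $|t-t_0|<\rho$ we have $c(t,z)=c_*(t)\prod_i(z-z_i(t))$, where $c_*$ and the $z_i$ are analytic and $c_*(t_0)\ne0$. Each $f\in\{c_*,z_1-1,z_2-1,\dots\}$ satisfies
\[
|f(t)-f(t_0)|\le L^7\,\frac{|t-t_0|}\rho\,|f(t_0)|\qquad\text{for }|t-t_0|\le\rho/L^7 .
\]
\end{lemma}

\begin{proof}
Write $c=\sum_j\gamma_j(t)(z-1)^j$. Let $\tilde c$ be the product of the distinct irreducible factors of $c$ that involve $z$. Let $\cS(c)$ consist of the zeros of the nonzero $\gamma_j$ and the zeros of the discriminant of $\tilde c$ in $z$. The discriminant is a nonzero polynomial of degree at most $2kL^3$, so $|\cS(c)|\le4L^4$. On the disc the leading coefficient $c_*$ does not vanish and the roots are analytic. The lowest nonzero $\gamma_j$ does not vanish either, so each $z_i-1$ is identically zero or has no zero. Only the second case needs an argument.

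On the smaller disc $|t-t_0|\le\rho/(2L^3)$, factoring $\gamma_j$ shows that $|\gamma_j(t)/\gamma_j(t_0)|\in[\frac12,2]$ for every nonzero $\gamma_j$. Let $f=z_i-1$. In the vanishing sum $\sum_j\gamma_jf^j$, the two largest terms differ in modulus by a factor of at most $k$. So for each $t$ there are $j\ne l$ with
\[
\big|(j-l)\log|f(t)|+\log|\gamma_j(t_0)/\gamma_l(t_0)|\big|\le\log4k .
\]
The continuous function $\log|f|$ thus takes values in a fixed set of measure at most $2k^2\log4k\le L^3$. Its oscillation on the smaller disc is therefore at most $L^3$, and the same is true for $f=c_*$. The Borel--Carath\'eodory inequality for $\log f$ gives $|f'/f|\le8L^6/\rho$ on $|t-t_0|\le\rho/(4L^3)$. Integrating and exponentiating proves the claim.
\end{proof}

We use the following partition twice. Let $\cS\subset\mathbb C$ be a finite set containing the endpoints $t_\pm$ of $J$, and let $0<\vartheta\le1$. The \emph{$(\cS,\vartheta)$-partition} of $J$ is built from left to right, the interval starting at $t_1$ being $[t_1,t_1+\lfloor\vartheta\,\dist(t_1,\cS)\rfloor]$. It has $O(|\cS|\vartheta^{-1}\log n)$ intervals. Indeed, fix a point of $\cS$ and consider the starting points for which it is the nearest. At most $4/\vartheta+1$ of them are at a distance in $[2^j,2^{j+1})$, and at most two are at a distance below $1$.

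\begin{lemma}\label{lem:child}
Let $P\in\cU$ and $\nu<r$. There is a set $\mathcal C_\nu(P)$ of at most $L^{14}Z^{1/r}$ polynomials with the following properties. Each has degree below $r$, no zero in $[n]$, and Gaussian integer coefficients with moduli summing to at most $n^{6r}$. If $t_0\in J\setminus(\cS(b^P)\cup\{t_\pm\})$ and $z$ is a root of $b^P(t_0,\cdot)$ with $|z-1|\le2\beta_\nu$ and $\big||z|-1\big|\le\frac14$, then some $P'\in\mathcal C_\nu(P)$ satisfies
\[
\big|\lambda_{P'}(t_0)-z/|z|\big|\le40\beta_{\nu+1}/L .
\]
\end{lemma}

\begin{proof}
Take the $(\cS,\vartheta)$-partition with $\cS=\cS(b^P)\cup\{t_\pm\}$ and $\vartheta=\frac12L^{-8}Z^{-1/r}$. Consider an interval whose starting point $t_1$ has $\rho=\dist(t_1,\cS)>0$, and a root $z_i(\cdot)$ with $|z_i(t_1)-1|\le4\beta_\nu$ and $\frac12\le|z_i(t_1)|\le2$. There are at most $L^{14}Z^{1/r}$ such pairs. By Lemma~\ref{lem:roots}, every $z$ in the statement equals $z_i(t_0)$ for a pair whose interval contains $t_0$. We construct one polynomial per pair.

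On $|t-t_1|\le\rho/L^8$, Lemma~\ref{lem:roots} gives $|z_i(t)-z_i(t_1)|\le4\beta_\nu/L\le\frac14$. So $z_i$ has an analytic square root $f$ there, with $|f|\ge\frac12$ and $|f-f(t_1)|\le4\beta_\nu/L$. By Cauchy's estimates, its Taylor polynomial of degree $r-1$ has error at most $(8\beta_\nu/L)(\vartheta L^8)^r\le4\beta_{\nu+1}/L$ on the interval. If the interval is a single point, we keep only the constant term. Otherwise $\rho/L^8\ge1$, so all Taylor coefficients have modulus at most $2$.

Round these coefficients to $n^{-r-3}\mathbb Z[\ii]$, and shift the constant term by at most $n$ grid steps so that there is no zero in $[n]$. The error on the interval grows by at most $2n^{-3}\le\beta_{\nu+1}/L$. Multiply by $n^{r+3}$ to obtain $P'$. Finally, $\lambda_{P'}(t_0)=(P'(t_0)/|P'(t_0)|)^2$ and $z/|z|=(f(t_0)/|f(t_0)|)^2$, so these two numbers differ by at most $8\cdot5\beta_{\nu+1}/L$.
\end{proof}

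Define $\cU_0=\{1\}$ and $\cU_{\nu+1}=\{PP':P\in\cU_\nu,\ P'\in\mathcal C_\nu(P)\}$. For $\nu\le r$ we have $\cU_\nu\subset\cU$ and $|\cU_\nu|\le L^{14r}Z$. Let $\cS^*$ be the union of $\{t_\pm\}$, of the sets $\cS(b^P)$ for all these frames $P$, and of the sets $\cS(P'^*(t)z-P'(t))$ for all the factors $P'$ used. The root of the last polynomial is $\lambda_{P'}(t)$. We have $|\cS^*|\le L^{O(r)}Z$.

The \emph{windows} are the intervals of the $(\cS^*,Z^{-3})$-partition of $J$. There are at most $L^{O(r)}Z^4$ of them.

\subsection{Causal filters}

A \emph{filter} is a polynomial $E(z)=\sum_{j\ge0}E[j]z^{-j}$. It acts on sequences by convolution, with $\ell_2$ operator norm $\max_{|z|=1}|E(z)|$.

\begin{lemma}\label{lem:filt}
Let $0<\beta\le1$ and $\eta=\beta/L^5$, and let $\zeta_1,\dots,\zeta_{k'}$ lie on the unit circle, with $0\le k'\le k$. There are filters of degree at most $3L^8/\beta$ with $E_0+E_1+\dots+E_{k'}=1$ such that, for $|z|=1$:
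\begin{enumerate}
\item $|E_i(z)|\le4$ for all $i$;
\item $|E_0(z)|\le2^{1-L}$ if $|z-\zeta_i|\le\eta/4$ for some $i$;
\item $|z-\zeta_i|^\alpha|E_i(z)|\le4L(2\beta/L)^\alpha$ for $i\ge1$ and $0\le\alpha\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\lceil L/\beta\rceil$ and $f(z)=\frac1M\sum_{j<M}z^{-j}$. On the circle, $|f|\le\min\{1,2/(M|z-1|)\}$ and $|1-f|\le M|z-1|/2$.

Let $\psi_\infty(z)=\eta\sum_{j\ge0}(1-\eta)^jz^{-j}=\eta/(\eta+(1-\eta)(1-z^{-1}))$. Since $\mathrm{Re}(1-z^{-1})\ge0$, we have $|\psi_\infty|\le\min\{1,2\eta/|z-1|\}$ and $|1-\psi_\infty|\le\min\{1,|z-1|/\eta\}$. The sum $\psi$ of its first $\lceil L/\eta\rceil$ terms satisfies $|\psi-\psi_\infty|\le e^{-L}|\psi_\infty|$. Put $\phi=1-\psi f^L$. Then
\[
|\phi|\le|1-\psi|+L|\psi||1-f|\le\min\{1,|z-1|/\eta\}+e^{-L}+2\eta LM\le\min\{1,|z-1|/\eta\}+5L^{-3}.
\]
So $|\phi|\le\frac12$ when $|z-1|\le\eta/4$, and any product of at most $kL$ rotations of $\phi$ has modulus at most $2$. With $\phi_i(z)=\phi(z/\zeta_i)$, define
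\[
E_0=\prod_{l=1}^{k'}\phi_l^L,\qquad E_i=(1-\phi_i^L)\prod_{l=1}^{i-1}\phi_l^L .
\]
The sum telescopes to $1$, and the degree bound and items 1 and 2 follow. Writing $1-\phi_i^L=(1-\phi_i)\sum_{j<L}\phi_i^j$ gives $|E_i(z)|\le4L|f(z/\zeta_i)|^L$, which implies item 3.
\end{proof}

\subsection{Decomposing the error on a window}

Fix a window $I$ and set
\[
t_0=\min I,\qquad W=\dist(t_0,\cS^*)/Z^3,\qquad T=ZW,\qquad\nu^*=\min\{\nu:\beta_\nu W\le Z^2\}.
\]
Then $I\subset[t_0,t_0+W]$ and $\nu^*<r$. If $\nu^*=0$ then $|I|\le Z^2$, and we will use Cauchy--Schwarz on $I$. Assume from now on that $\nu^*\ge1$.

Let $m_\nu=\lfloor L^9/\beta_\nu\rfloor$. For $1\le\nu\le\nu^*$ we have $\beta_\nu W>Z$, so $m_\nu\le W/L^{11}$. All times used below are within $T$ of $t_0$, and hence lie strictly between $t_-$ and $t_+$. For each polynomial that contributes to $\cS^*$, and each associated function $f$ of Lemma~\ref{lem:roots},
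\begin{equation}\label{eq:frozen}
|f(t)-f(t_0)|\le L^7Z^{-2}|f(t_0)|\qquad\text{for complex }t\text{ with }|t-t_0|\le T .
\end{equation}

\textbf{A smoothness norm.} Given a scale $\omega>0$, let $\|\sigma\|_{(\alpha)}=\max_{0\le i\le\alpha}\omega^{-i}\|\Delta^i\sigma\|_\infty$ for sequences $\sigma$ on $\mathbb Z$. We use this only for $\sigma$ supported in $[-W/2,W/2]$, and for $\alpha\le2L^2$ with $\alpha/\omega\le W$. Let $X$ be multiplication by $j\mapsto c-j$, where $|c|\le W+1$. The identity $\Delta^i(X\sigma)(j)=(c-j)\Delta^i\sigma(j)-i\Delta^{i-1}\sigma(j+1)$ gives the second of the bounds
\begin{equation}\label{eq:norm}
\|\Delta\sigma\|_{(\alpha-1)}\le\omega\|\sigma\|_{(\alpha)},\qquad\|X\sigma\|_{(\alpha)}\le3W\|\sigma\|_{(\alpha)} .
\end{equation}
If $\mu$ is analytic on $|s-t_0|\le T$, summing its Taylor series shows that multiplication by $j\mapsto\mu(t_0+c-j)$ has norm at most $2\sup|\mu|$.

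\textbf{Nodes.} A kernel $Q(t,j)$, defined for $t\in I$, acts in the frame $P$ by
\[
(Q\star_Py)_t=U^P_t\sum_jQ(t,j)\,y^P_{t-j}.
\]
Its symbol is $\widehat Q(t,z)=\sum_jQ(t,j)z^{-j}$. A \emph{node of level $\nu$} is a pair $(P,Q)$, with $P\in\cU_\nu$, such that:
\begin{itemize}
\item[(N1)] $Q(t,j)=0$ unless $0\le j\le m_\nu$, and $\|Q\star_Py\|_I\le4^\nu\|y\|_J$ for all complex sequences $y$;
\item[(N2)] each $Q(\cdot,j)$ extends analytically to $|t-t_0|\le2W$, where its modulus is at most $\exp(\nu L^{10})$;
\item[(N3)] $|\widehat Q(t,z)|\le n^{O(r)}2^{-L}$ for $t\in I$, $|z|=1$ and $|z-1|>\beta_\nu$.
\end{itemize}
By (N1), $|\widehat Q(t,z)|\le4^\nu n$ for $t\in I$ and $|z|=1$. The identity kernel with $P=1$ is a node of level $0$, since $\beta_0=2$.

\textbf{Splitting a node.} Let $(P,Q)$ be a node of level $\nu<\nu^*$. Write $\beta=\beta_{\nu+1}$, $\eta=\beta/L^5$ and $m=m_{\nu+1}$. Select the roots $z_i$ of $b^P(t_0,\cdot)$ with $|z_i-1|\le2\beta_\nu$ and $\big||z_i|-1\big|\le\eta/8$, and apply Lemma~\ref{lem:filt} to the points $\zeta_i=z_i/|z_i|$. Let $Q_i$ be the kernel with symbol $\widehat Q(t,z)E_i(z)$. Then
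\[
Q=Q_0+Q_1+\dots+Q_{k'} .
\]
Each $Q_i$ is supported on lags $0\le j\le m$. It acts by first applying $E_i$ in the frame $P$ and then applying $Q$, so $\|Q_i\star_Py\|_I\le4^{\nu+1}\|y\|_J$. We call $Q_0$ the \emph{remainder} of the node.

The next lemma shows that the other parts are nodes in finer frames.

\begin{lemma}\label{lem:split}
For each $i\ge1$ there is a node $(PP',Q')$ of level $\nu+1$ with $Q'\star_{PP'}y=Q_i\star_Py$ for all $y$.
\end{lemma}

\begin{proof}
Take $P'$ from Lemma~\ref{lem:child} for the root $z_i$. Then $|\lambda_{P'}(t_0)-1|\le3\beta_\nu$. By \eqref{eq:frozen}, $|\lambda_{P'}(s)-\lambda_{P'}(t_0)|\le3L^7\beta/Z\le\beta/L$ for $|s-t_0|\le T$. So $\mu=\zeta_i/\lambda_{P'}$ is analytic on that disc, has modulus one at real points, and satisfies $|\mu-1|\le50\beta/L$. The required kernel is
\[
Q'(t,j)=Q_i(t,j)\,U^{P'}_{t-j}/U^{P'}_t=Q_i(t,j)\,\zeta_i^{-j}\prod_{l=1}^j\mu(t-l).
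\]
Property (N1) is inherited from $Q_i$. For complex $t$ the product has modulus at most $\exp(50\beta m/L)\le\exp(50L^8)$, and passing from $Q$ to $Q_i$ costs a factor of at most $4n$. This proves (N2).

For (N3), fix $t\in I$ and write $Q'(t,\cdot)=V\sigma$. Here $\sigma(j)=Q_i(t,j)\zeta_i^{-j}$, and $V$ has modulus one with $V(0)=1$ and $V(j+1)=\mu(t-j-1)V(j)$. The transform of $\sigma$ is $\widehat Q(t,\zeta_iz)E_i(\zeta_iz)$. By item 3 of Lemma~\ref{lem:filt}, $\|\sigma\|_{(L)}\le4^{\nu+1}nL$ at the scale $\omega=2\beta/L$. For any sequence $\sigma'$,
\[
\Delta(V\sigma')=V\,\mathcal D\sigma',\qquad\text{where }\ \mathcal D\sigma'=\mu\,\Delta\sigma'+(\mu-1)\sigma'
\]
and $\mu$ is evaluated at $t-j-1$. By \eqref{eq:norm}, $\|\mathcal D\sigma'\|_{(\alpha-1)}\le(4\omega+100\beta/L)\|\sigma'\|_{(\alpha)}\le\frac\beta2\|\sigma'\|_{(\alpha)}$. Applying this $L$ times gives $\|\Delta^LQ'(t,\cdot)\|_\infty\le4^{\nu+1}nL(\beta/2)^L$. Hence $|z-1|^L|\widehat{Q'}(t,z)|\le4^{\nu+1}n^2L(\beta/2)^L$ on the circle, which is (N3).
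\end{proof}

Start from the identity and split until level $\nu^*$. This writes $\delta$ on $I$ as a sum of at most $(r+1)k^r$ \emph{pieces}. Each has norm at most $4^r\|\delta\|_J$, and each comes from a node of level $\nu^*$ or from a remainder. The next two lemmas show that both kinds are captured by tests.

\begin{lemma}\label{lem:leaf}
Let $(P,Q)$ be a node of level $\nu^*$. There is a polynomial $\pi_0$ of degree at most $D$ such that $(Q\star_P\delta)_t-U_t^P\pi_0(t)$ is negligible on $I$. In particular, $|\pi_0|\le n^{O(r)}\Gamma$ on $I$.
\end{lemma}

\begin{proof}
Definition~\ref{def:sched} gives $|\delta_s|\le n^{O(1)}\Gamma$. With $\widehat\delta(z)=\sum_{s\in J}\delta_s^Pz^{-s}$, we have
\[
\sum_jQ(t,j)\delta^P_{t-j}=\frac1{2\pi}\int_{-\pi}^{\pi}\widehat Q(t,e^{\ii\vartheta})\,e^{\ii\vartheta t}\,\widehat\delta(e^{\ii\vartheta})\,d\vartheta .
\]
By (N3), restricting the integral to $|\vartheta|\le2\beta_{\nu^*}$ changes it negligibly. By (N2) and $\beta_{\nu^*}W\le Z^2$, the restricted integral is analytic on $|t-t_0|\le2W$ and bounded there by $\exp(5Z^2)$. Its Taylor polynomial of degree $D\ge Z^3$ has error at most $2^{-D}\exp(5Z^2)$ on $I$.
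\end{proof}

\begin{lemma}\label{lem:reg}
Let $Q_0$ be the remainder of a node $(P,Q)$ of level $\nu<\nu^*$, and let $m=m_{\nu+1}$. There is a vector polynomial $\pi_1$, of degree at most $D$ in each variable, such that
\[
(Q_0\star_P\delta)_t-U_t^P\sum_{j=0}^{2m}\pi_1(t,j)^\top\tilde a^P_{t-j}
\]
is negligible on $I$. Moreover $\|\pi_1\|_\infty\le n^{O(r)}\Gamma$ on $I\times\{0,\dots,2m\}$.
\end{lemma}

\begin{proof}
Keep the notation $\beta$ and $\eta$ of the splitting step. Call a point $z$ of the unit circle \emph{regular} if $|z-1|\le\beta_\nu$ and $z$ is at distance at least $\eta/8$ from every root of $b^P(t_0,\cdot)$. If $z$ is not regular, then either $|z-1|>\beta_\nu$ or $z$ is within $\eta/4$ of a selected point $\zeta_i$. By (N3) and Lemma~\ref{lem:filt}, in both cases $|\widehat Q_0(t,z)|\le n^{O(r)}2^{-L}$ for $t\in I$.

\emph{Step 1: a smooth Fourier expansion.} Let $\chi$ be the indicator of $[-m,m]$ convolved with $2L^2$ copies of the uniform distribution on $\{0,\dots,\lfloor m/(2L^2)\rfloor-1\}$. Then $\chi=1$ on $[0,m]$, the support of $\chi$ lies in $[-m,2m]$, and $\|\chi\|_{(2L^2)}\le1$ at the scale $\omega=8L^2/m$. Fourier inversion with period $4m$ gives
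\begin{equation}\label{eq:exp}
\sum_jQ_0(t,j)\delta^P_{t-j}=\frac1{4m}\sum_{z^{4m}=1}\widehat Q_0(t,z)\sum_j\chi(j)z^j\delta^P_{t-j}.
\end{equation}

\emph{Step 2: a bound on the characteristic polynomial.} Fix a regular $z$, and let $\varrho=\eta/(8L)$. Consider complex $s,u$ with $|s|\le T$ and $|u|\le\varrho$. For each root $z_i(\cdot)$ of $b^P$ we have $|z_i(t_0)-1|\le\beta_\nu+|z-z_i(t_0)|$. So \eqref{eq:frozen} yields
\[
\frac{|z(1+u)-z_i(t_0+s)|}{|z-z_i(t_0)|}\le1+\frac{8\varrho}\eta+\frac{L^7}{Z^2}\Big(1+\frac{8\beta_\nu}\eta\Big)\le1+\frac1L+\frac{9L^{12}}Z\le1+\frac2L .
\]
Multiply over the at most $k\le L$ roots, and apply \eqref{eq:frozen} to the leading coefficient. This gives $|b^P(t_0+s,z(1+u))|\le8|b^P(t_0,z)|$. By Cauchy's estimates,
\begin{equation}\label{eq:cauchy}
b^P(t_0+s,z(1+u))=\sum_{i\le k,\ l\le L^3}c_{il}u^is^l\qquad\text{with}\qquad|c_{il}|\le8|c_{00}|\varrho^{-i}T^{-l},\quad c_{00}\ne0 .
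\end{equation}
Since $\varrho\ge n^{-2}$, it follows that $|b_i^P(t_0+s)|\le n^{O(k)}|c_{00}|$ for $|s|\le3W$. By \eqref{eq:rec}, for integers $|s|\le3W$,
\begin{equation}\label{eq:e}
\|e_i^P(t_0+s)\|_\infty\le n^{O(k)}\Gamma|c_{00}| .
\end{equation}

\emph{Step 3: inverting the recurrence.} Fix $t\in I$, and let $X$ be multiplication by $j\mapsto t-t_0-j$. Let $\varphi$ be supported in $[-2m,2m]$. Multiply \eqref{eq:rec} at time $s=t-j$ by $\varphi(j)z^j$ and sum over $j$. After shifting the index,
\begin{equation}\label{eq:adj}
\sum_j(\mathcal B\varphi)(j)\,z^j\delta^P_{t-j}=\sum_j\Big(\sum_{i=0}^k\varphi(j+i)z^{j+i}e_i^P(t-j-i)\Big)^{\!\top}\tilde a^P_{t-j},
\end{equation}
where
\[
\mathcal B=\sum_iz^i(1+\Delta)^i\,b_i^P(t_0+X)=\sum_{i,l}c_{il}\Delta^iX^l .
\]
Put $\mathcal R=1-\mathcal B/c_{00}$. We have $\omega/\varrho\le128/L$ and $3W/T=3/Z$. By \eqref{eq:norm} and \eqref{eq:cauchy}, for $k\le\alpha\le2L^2$,
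\[
\|\mathcal R\varphi\|_{(\alpha-k)}\le8\sum_{(i,l)\ne(0,0)}\Big(\frac\omega\varrho\Big)^i\Big(\frac{3W}T\Big)^l\|\varphi\|_{(\alpha)}\le\tfrac12\|\varphi\|_{(\alpha)} .
\]
Each application of $\mathcal R$ extends the support by at most $k$ to the left. Take $\varphi_{t,z}=c_{00}^{-1}\sum_{l<L}\mathcal R^l\chi$. Since $kL\le L^2$,
\begin{equation}\label{eq:phi}
\|\mathcal B\varphi_{t,z}-\chi\|_\infty=\|\mathcal R^L\chi\|_\infty\le2^{-L},\qquad\|\varphi_{t,z}\|_{(L^2)}\le2/|c_{00}| .
\end{equation}
The support of $\varphi_{t,z}$ lies in $[-m-L^2,2m]$. For each $j$, the value $\varphi_{t,z}(j)$ is a polynomial in $t$ of degree at most $L^4$. Define
\[
\mathcal K(t,j)=\frac1{4m}\sum_{z^{4m}=1,\ z\text{ regular}}\widehat Q_0(t,z)\sum_{i=0}^k\varphi_{t,z}(j+i)\,z^{j+i}\,e_i^P(t-j-i),
\]
which vanishes for $|j|>2m$. Combining \eqref{eq:exp}, \eqref{eq:adj} and \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:approx}
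\Big|\sum_jQ_0(t,j)\delta^P_{t-j}-\sum_{|j|\le2m}\mathcal K(t,j)^\top\tilde a^P_{t-j}\Big|\le n^{O(r)}2^{-L}\max_{s\in J}|\delta_s| .
\end{equation}

\emph{Step 4: causality.} By Lemma~\ref{lem:rec}, inequality \eqref{eq:approx} holds with the same kernels for every initial state and every input $\tilde a$. Apply it with zero initial state and a unit impulse in one coordinate of $\tilde a_{t-j}$. The resulting $\delta$ is bounded by $\Gamma$ and vanishes before time $t-j$. If $j<0$, the first sum in \eqref{eq:approx} is zero, so $\mathcal K(t,j)$ is negligible. If $j\ge0$, we get $\|\mathcal K(t,j)\|_\infty\le n^{O(r)}\Gamma$. For the actual input we may therefore drop the lags $j<0$ at negligible cost.

\emph{Step 5: polynomial approximation.} Expand $\varphi_{t,z}$ on $[-4m,4m)$ in the exponentials $\zeta^j$ with $\zeta^{8m}=1$. By \eqref{eq:phi}, every coefficient has modulus at most $2/|c_{00}|$, and at most $2^{1-L^2}/|c_{00}|$ if $|\zeta-1|>2\omega$. Drop the latter terms. For the remaining ones, $z\zeta=e^{\ii\vartheta}$ with $|\vartheta|=O(\beta_\nu)$, so $|\vartheta j|=O(L^9Z)$ for $|j|\le4m$. Replace $e^{\ii\vartheta j}$ by its Taylor polynomial of degree $\lceil Z^2\rceil$, which has error at most $2^{-Z^2}$.

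These operations are linear in $\varphi_{t,z}$ and do not depend on $t$. They approximate $\varphi_{t,z}(j)z^j$, to within $n^{O(1)}2^{-L^2}/|c_{00}|$, by a polynomial of degree at most $L^4$ in $t$ and $\lceil Z^2\rceil$ in $j$. By (N2), the Taylor polynomial of $\widehat Q_0(\cdot,z)$ of degree $\lceil Z^2\rceil$ has error at most $2^{-L^2}$ on $I$.

Substitute both approximations into $\mathcal K$, keeping the polynomials $e_i^P$ exact. The result $\pi_1$ has degree at most $D$ in each variable. By \eqref{eq:e}, it differs from $\mathcal K$ by at most $n^{O(k+r)}\Gamma2^{-L^2}$ on $I\times\{0,\dots,2m\}$. This is negligible, because $k\log n\le L^2/c_r^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:end}

A window with $\nu^*=0$ contributes at most $Z\|\delta\|_J$ to the left side of \eqref{eq:main}. On any other window, $\delta$ is the sum of the real parts of its pieces. By Lemmas~\ref{lem:leaf} and~\ref{lem:reg}, each real part differs negligibly from a signal $\theta^\top f_t$ of a test on that window, with $\|\theta\|\le n^{O(r)}\Gamma$.

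Under our standing assumptions, $\Xi\le Z^{10}$ and $\sqrt h\,2^{-D}\|\theta\|$ is negligible. By Lemma~\ref{lem:df}, each piece contributes at most $\sqrt hZ^5(4^r\|\delta\|_J+n^{-2})$. There are at most $(r+1)k^r$ pieces per window and $L^{O(r)}Z^4$ windows, which proves \eqref{eq:main}.

For the last claim take $\iota=1$. Then $(\hat y_t-y_t)^2-(v_t-y_t)^2=4g_t\delta_t-\delta_t^2$, and $4\Lambda\|\delta\|_J-\|\delta\|_J^2\le4\Lambda^2$. \qed

\subsection{Proofs for the LQR problem}\label{app:lqr}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Any control sequence can be written as $u_t=-K_\infty x_t-q_t$, so that $x_{t+1}=\Acl x_t-Bq_t+w_t$. Let $\mathcal J(q)$ be its total cost, and write $\|x\|_P^2=x^\top Px$. The Riccati equation gives
\[
\ell(x_t,u_t)+\|x_{t+1}-w_t\|^2_{P_\infty}=\|x_t\|^2_{P_\infty}+\|q_t\|^2_{\Sigma_\infty}.
\]
Sum over $t$, and substitute $x_{i+1}=\sum_{t\le i}\Acl^{i-t}(w_t-Bq_t)$ in the cross terms $2w_i^\top P_\infty x_{i+1}$. We obtain
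\[
\mathcal J(q)=\sum_t\|q_t-q_t^*\|^2_{\Sigma_\infty}-\|x_{n+1}\|^2_{P_\infty}+c(w),\qquad q_t^*=\Sigma_\infty^{-1}B^\top\sum_{i=t}^n(\Acl^\top)^{i-t}P_\infty w_i,
\]
where $c(w)$ does not depend on $q$.

By geometric decay, we can choose $R_0$ so that $\|y_t\|\le1$, and $h=O^*(\log n)$ so that $\|q_t^*-R_0\Sigma_\infty^{-1/2}y_t\|\le1/n$. The learner's states are $O^*(1)$. At the learner's sequence we therefore have
\[
\nabla_{q_t}\mathcal J=4R_0\Sigma_\infty^{1/2}g_t+\varepsilon_t,\qquad\|\varepsilon_t\|=O^*\big(1/n+\|\Acl^{n-t}\|\big),
\]
so $\sum_t\|\varepsilon_t\|^2=O^*(1)$.

The function $\mathcal J$ is quadratic. Its second-order term between two trajectories is $\sum_t\ell(x_t-x_t',u_t-u_t')$. Since $R_x,R_u\succ0$ and $q_t'-q_t=(u_t-u_t')+K_\infty(x_t-x_t')$, this term is at least $2\alpha_0\sum_t\|\delta_t\|^2$ for a suitable $\alpha_0>0$. Expanding $\mathcal J$ at the learner's sequence gives
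\[
R(\pi)\le4R_0^2\sum_tg_t^\top\delta_t+O^*(1)\Big(\sum_t\|\delta_t\|^2\Big)^{1/2}-2\alpha_0\sum_t\|\delta_t\|^2 .
\]
The middle term is at most $\alpha_0\sum_t\|\delta_t\|^2+O^*(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lqr}]
Each coordinate of $R_0^{-1}\Sigma_\infty^{1/2}q$ is $(k,p,O^*(\Gamma))$-scheduled. Apply \eqref{eq:main} to each coordinate in Proposition~\ref{prop:red}, and maximize over the norm of $\delta$. This gives $R(\pi)=O^*(\Lambda^2)$, and $\Lambda^2=hL^{O(r)}n^{18/r}$ has the stated order.
\end{proof}

In the remaining two proofs let $\mathsf e(N)=\min\{\tau,n/N\}\,C/N^{p+1}$. Then $\mathsf e(2N)\le\mathsf e(N)/2$. Also, $n\,\mathsf e(N)^2\le N$ for $N\ge N^\circ$, and the reverse inequality holds for $0<N\le N^\circ$.

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Let $N_0$ be the least power of two that is at least $\max\{1,N^\circ\}$. The learner's total cost is $O^*(n)$, which proves the theorem if $N_0\ge n/(4\kappa^2)$. Assume otherwise. Then $\kappa\,\mathsf e(N)\le\frac12$ for all $N\ge N_0$.

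\emph{Nested partitions.} Let $\mu_l=1/n+n^p\|\Delta^{p+1}\Theta_l\|/C$, where the second term is read as zero if $l>n-p-1$ or $C=0$. For each power of two $N\ge N_0$, partition $[n]$ into the level sets of $t\mapsto\lfloor N\sum_{l<t}\mu_l\rfloor$. These partitions are nested. The one for $N$ has at most $2N$ intervals, which are single points once $N\ge n$. Each of its intervals $[s,s']$ satisfies
\[
s'-s\le n/N,\qquad\sum_{s\le l<s'}\|\Delta^{p+1}\Theta_l\|\le C/(n^pN).
\]

\emph{Approximation on an interval.} Let $\tilde\Theta$ be a polynomial of degree at most $p$ that agrees with $\Theta$ at the first $p+1$ points of $[s,s']$, or at all of its points if there are fewer. The discrete Taylor formula gives
\[
\|\Theta_t-\tilde\Theta_t\|=\Big\|\sum_{l=s}^{t-p-1}\binom{t-l-1}p\Delta^{p+1}\Theta_l\Big\|\le C/N^{p+1}.
\]
Run the system $\tilde\Theta$ on $[s,s']$ from $\tilde\xi_s=\xi_s$. By variation of constants,
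\begin{align*}
\tilde\Phi(t,l)&=\Phi(t,l)+\sum_{l<j\le t}\Phi(t,j)(\tilde F_j-F_j)\tilde\Phi(j-1,l),\\
\tilde\xi_t-\xi_t&=\sum_{s<j\le t}\Phi(t,j)\big[(\tilde F_j-F_j)\tilde\xi_{j-1}+(\tilde G_j-G_j)w_{j-1}\big].
\end{align*}
Here $\sum_{s<j\le t}\|\Phi(t,j)\|\cdot C/N^{p+1}\le\kappa\,\mathsf e(N)\le\frac12$. Taking maxima over the interval gives $\|\tilde\Phi\|\le2\kappa$ and $\|\tilde\xi_t-\xi_t\|\le4\kappa^2\mathsf e(N)\le2\kappa$. So the output of the new system is within $O(\kappa^3\mathsf e(N))$ of $q_t$, and equals $q_t$ if $s=s'$. It is $(k,p,O(\kappa^3))$-scheduled on every subinterval of $[s,s']$.

\emph{Chaining.} Fix a coordinate $v$ of $R_0^{-1}\Sigma_\infty^{1/2}q$, with its sequences $\hat y$ and $g$. Let $v^{(N)}$ be the corresponding piecewise approximation. Then $\|v-v^{(N)}\|_{[n]}=O^*(\kappa^3\sqrt n\,\mathsf e(N))$, and $v^{(N)}=v$ for $N\ge n$. Summing over powers of two,
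\[
\hat y-v=(\hat y-v^{(N_0)})+\sum_{N_0\le N<n}\big(v^{(N)}-v^{(2N)}\big).
\]
On each interval of the partition for $2N$, the difference $v^{(N)}-v^{(2N)}$ is $(2k,p,O^*(\kappa^3))$-scheduled. Let $\Lambda$ correspond to these parameters. Apply \eqref{eq:main} on every interval, with $\iota=1$ for the first term and $\iota=0$ for the others. There are $O(n)$ intervals in all. Cauchy--Schwarz within each partition gives
\begin{align*}
\sum_tg_t(\hat y_t-v_t)&\le\Lambda\sqrt{2N_0}\,\|\hat y-v\|_{[n]}+O^*\Big(\Lambda+\kappa^3\Lambda\sum_{N\ge N_0}\sqrt{Nn}\,\mathsf e(N)\Big)\\
&\le\Lambda\sqrt{2N_0}\,\|\hat y-v\|_{[n]}+O^*(\kappa^3\Lambda N_0).
\end{align*}
In the last step, the terms of the series decrease by a factor of at least $\sqrt2$, and the first is at most $N_0$. Proposition~\ref{prop:red} now gives $R(\pi)=O^*(\kappa^3\Lambda^2N_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
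Take $A=0\in\mathbb R^{2\times2}$, $B=(1,0)^\top$, $R_x=I$ and $R_u=1$, so that $K_\infty=0$. Let $w_t=\frac12(\sigma_t,1)^\top$, where the $\sigma_t$ are independent uniform signs. The total cost of the controls $u_t=-q_t$ is a constant plus
\[
q_n^2+\sum_{t<n}(2q_t^2-\sigma_tq_t).
\]
For the learner this has nonnegative expectation, because $q_t$ is independent of $\sigma_t$. It remains to make it negative in hindsight. The controller with $F=0$, $G=0$, $H=1$ and $\xi_1=\sigma_1/4$ achieves $-1/8$. This settles the case $N^\circ\le1$.

Otherwise let $N=\min\{N^\circ,n/4\}$ and $W=\lceil n/N\rceil\ge4$. There are $\lfloor n/W\rfloor\ge N/4$ complete blocks of length $W$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[\frac14,\frac34]$. For a constant $c\in(0,\frac1{12}]$, set
\[
q_t=\frac c{\sqrt W}\sum_{j=0}^{\lfloor n/W\rfloor-1}s_j\,\chi(t/W-j),\qquad s_j=\mathrm{sign}\sum_t\sigma_t\chi(t/W-j).
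\]
Then $q_0=q_n=0$. By Khintchine's inequality, $\mathbb E|\sum_t\sigma_t\chi(t/W-j)|\ge\sqrt{W/8}$. Each block therefore contributes at most $2c^2-c/\sqrt8\le-c/6$ in expectation.

This sequence is produced by the controller with $\xi_1=q_1$, $F_t=1-1/\tau$, $H_t=1$ and
\[
G_t=\big(0,\ 2(q_t-q_{t-1})+2q_{t-1}/\tau\big),
\]
which is $(1,\tau)$-bounded. Since $|\Delta^iq_t|\le c\,\|\chi^{(i)}\|_\infty W^{-i-1/2}$, there is a constant $C_p$ depending only on $p$ such that
\[
\TV_p(\Theta_{1:n})\le\frac{C_p\,c}{\sqrt W}\cdot\frac{(n/W)^{p+1}}{\min\{\tau,W\}}=\frac{C_p\,c\,C}{\sqrt W\,\mathsf e(n/W)}\le C_p\,c\,C .
\]
The last step uses $n/W\le N^\circ$. With $c\le1/C_p$ the controller is admissible, and the expected regret is at least $cN/24$.
\end{proof}

\end{document}
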